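\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dl}{\underline\delta}
\newcommand{\du}{\overline\delta}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Ecological Regression with Finite-Sample Coverage\\ and Optimal Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: In ecological inference (EI), the behavior of groups must be recovered from precinct totals. Under linear contextual effects the district level parameter is partially identified, and Jiang, King, Schmaltz and Tanner gave a confidence interval for it. Their interval has only asymptotic coverage, needs tie-breaking conditions, and can remain wider than the identified set. Under the same model, we construct an interval that has at least its nominal coverage for every design with $p\ge8$ precincts and that converges to the identified set. We also determine how close the endpoints of a valid interval can come to the realized district parameter. Under regularity conditions, the smallest possible median margin is asymptotically the value of a convex program, and our interval attains this value, constant included. The result covers the rate $p^{-1/2}$ as well as slower rates, such as $p^{-2/5}$ at a tangency, with no logarithmic loss.

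\medskip\noindent MSC2020 Classification Codes: 62P25, 62G15, 62G20

\section{Introduction}

Election returns and census counts tell us, for each precinct, the vote share of a candidate and the share of voters who are black. They do not tell us how black voters voted. Estimating that quantity for a whole district is the basic $2\times2$ problem of ecological inference (King 1997). The bound of Duncan and Davis (1953), denoted $DD$, needs no model but is often wide. The regression of Goodman (1953) gives a point estimate by assuming that behavior is unrelated to the composition of the precinct.

Jiang, King, Schmaltz and Tanner (2018), hereafter JKST, let behavior depend linearly on composition. One coefficient is then unidentified. Their main result, Proposition 4, is a confidence interval for the realized district parameter $B$. It leaves room for improvement in three respects. Coverage is proved only in the limit, at a fixed distribution, and in the absence of ties. The interval rests on a relaxation by Jensen's inequality, so it need not approach the identified set. Finally, its allowance for sampling error is a sum of two separate bounds on standard errors, and no benchmark says how large this allowance has to be.

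Later work in EI has mostly studied other assumptions; see Kuriwaki and McCartan (2026) for a review and Elzayn et al.\ (2026) for sign restrictions. The closest general results concern conditional moment inequalities (Andrews and Shi 2013; Chernozhukov, Lee and Rosen 2013; Fankhauser and Peled 2026). Suppose an inequality binds at a tangency in one covariate. Armstrong (2015) obtains the rate $p^{-2/5}$, with critical values that rely on smoothness. The multiscale tests of Armstrong and Chan (2016) and Chetverikov (2018) are asymptotically valid without smoothness of the conditional mean, and have the rate $(\log p/p)^{2/5}$. These results concern fixed parameters. Our target $B$ is random and unobserved, and its variance is itself only partially identified.

This paper makes three contributions, all for a single interval (Theorem \ref{main}).
\begin{description}
\item 1. Coverage holds in finite samples, conditionally on the design, with no condition on ties, smoothness or variances. The interval converges to the identified set.
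\item 2. We prove a lower bound on the median distance between $B$ and the endpoint of any uniformly asymptotically valid interval. The bound applies even to intervals designed with knowledge of the distribution of the data.
\item 3. Under regularity conditions our interval attains this bound with the exact constant. At a tangency it therefore has the rate $p^{-2/5}$ without relying on smoothness for coverage. Where the JKST bound is already sharp, it can reduce their margin by an arbitrarily large factor.
\end{description}

Several ingredients are borrowed. Learning a dual bound on part of the sample, so that validity does not depend on what was learned, follows Ji, Lei and Spector (2023). For a bounded mean, finite-sample intervals of asymptotically Gaussian length go back to Romano and Wolf (2000); see also Austern and Mackey (2022) and Martinez-Taboada and Ramdas (2026). One-sided critical values for a wide identified set are due to Imbens and Manski (2004). We threshold estimated slacks as in Andrews and Soares (2010), and maximize a variance over unobserved couplings as in Aronow, Green and Lee (2014). Bounding quantiles of excess length through a least favorable pair follows Donoho (1994) and Armstrong and Koles\'ar (2018).

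Section \ref{secmodel} sets up the model and Section \ref{secid} describes the identified set. Section \ref{secB} constructs the endpoints. Section \ref{secci} defines the interval and states the main theorem. Section \ref{secex} gives examples, and Sections \ref{seclim} and \ref{secdisc} discuss scope and extensions. The longer proofs are in the Appendices.

\section{The model with linear contextual effects}\label{secmodel}

Precinct $i=1,\dots,p$ has $N_i>0$ voters, of whom a proportion $X_i$ are black. The candidate receives unobserved proportions $\beta^b_i,\beta^w_i\in[0,1]$ of the black and non-black votes. We observe $W_i=(X_i,N_i)$ and
\[
T_i=X_i\beta_i^b+(1-X_i)\beta_i^w .
\]
We call $(W_1,\dots,W_p)$ the design and take $\sum_iN_iX_i>0$. The district parameter is
\[
B=\sum_{i=1}^pa_i\beta_i^b,\qquad a_i=N_iX_i\Big/\sum_jN_jX_j .
\]

\begin{assm}\label{A1} (Linear contextual effects.) The vectors $(\beta_i^b,\beta_i^w,W_i)$ are iid, and $X_i$ lies in a known interval $[l,u]\subset[0,1]$ with $l<u$. There are affine functions $b,w:[l,u]\to[0,1]$ with $E(\beta_i^b|W_i)=b(X_i)$ and $E(\beta_i^w|W_i)=w(X_i)$.
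\end{assm}

This is the model of Proposition 4 of JKST, with their range $[l,u]$ taken to contain the support of $X$. We index it by
\[
\gamma=(b(l),b(u),w(l),w(u))\in\Gamma=[0,1]^4
\]
and write $b_\gamma,w_\gamma$. Put $\bar B(\gamma)=\sum_ia_ib_\gamma(X_i)$.

It is convenient to work with $Z_i=\beta_i^b-\beta_i^w$ and $Y_i=(T_i,Z_i)^\top$. Since $\beta^b_i=T_i+(1-X_i)Z_i$ and $\beta_i^w=T_i-X_iZ_i$,
\[
B=\sum_i(a_iT_i+c_iZ_i),\qquad c_i=a_i(1-X_i).
\]
Given $T_i\in[0,1]$, both proportions lie in $[0,1]$ exactly when $L_i\le Z_i\le U_i$. Here $L_i=L(X_i,T_i)$, $U_i=U(X_i,T_i)$, and
\[
L(x,t)=-\min\Big\{\frac t{1-x},\frac{1-t}x\Big\},\qquad
U(x,t)=\min\Big\{\frac{1-t}{1-x},\frac tx\Big\}.
\]
A ratio with denominator zero is read as $+\infty$. These are the Duncan--Davis bounds for $Z_i$, and they lie in $[-1,1]$. Thus $DD=[\sum_i(a_iT_i+c_iL_i),\sum_i(a_iT_i+c_iU_i)]$.

Assumption \ref{A1} says that $E(Y|W)=\mu_\gamma(X)=(m_\gamma(X),\zeta_\gamma(X))^\top$, where
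\[
m_\gamma(x)=\theta_0+\theta_1x+\theta_2x^2,\qquad \zeta_\gamma(x)=\delta+\theta_2x .
\]
The map $\gamma\mapsto(\theta,\delta)$ is linear and invertible. The unidentified slope $w_1$ of JKST equals $\theta_1-\delta$.

\section{Sharp bounds on the non-identified $\delta$}\label{secid}

In population and asymptotic statements we assume that $EN^2<\infty$ and that the support of $X$ has at least three points. Let $P$ be the law of $(W,T)$. It identifies $\theta$, and we write $m(X)=E(T|W)$.

\subsection{What the relaxation loses}

The function $L(x,\cdot)$ is convex, with a kink at $1-x$. Replacing $E(L|W)$ by $L(X,m(X))$ therefore loses information when $T$ falls on both sides of the kink. In our coordinates, the relaxed bounds in Propositions 2 and 3 of JKST are
\[
\dl^J=\max_{x\in\{l,u\}}\{L(x,m(x))-\theta_2x\},\qquad
\du^J=\min_{x\in\{l,u\}}\{U(x,m(x))-\theta_2x\}.
\]
They express exactly the condition $\gamma\in\Gamma$. Note that $\dl^J$ is a maximum of affine functions of $\theta$. The sharp bounds also involve the supremum of a regression function, which is harder to estimate.

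\subsection{The identified set}

Call $\gamma$ \emph{compatible} if some law satisfying Assumption \ref{A1} with this $\gamma$ generates $P$. The next statement is Proposition 1 of JKST together with the usual attainability argument for interval data (Manski and Tamer 2002).

\begin{prop}\label{ident}
A parameter is compatible if and only if $m_\gamma=m$ and $\delta\in[\dl,\du]$, where
\[
\dl=\max\big[\dl^J,\ \operatorname{ess\,sup}\{E(L|W)-\theta_2X\}\big],\quad
\du=\min\big[\du^J,\ \operatorname{ess\,inf}\{E(U|W)-\theta_2X\}\big].
\]
\end{prop}

Proof: Given $m_\gamma=m$, the condition on $\delta$ says that $\gamma\in\Gamma$ and $E(L|W)\le\zeta_\gamma(X)\le E(U|W)$. This is clearly necessary. If it holds, take $Z=L+\pi(W)(U-L)$, with $\pi(W)\in[0,1]$ chosen so that $E(Z|W)=\zeta_\gamma(X)$. Q.E.D.

\medskip
Put $a=NX/E(NX)$, $c=a(1-X)$ and $r=Ec>0$. By the law of large numbers, $B$ converges to
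\[
\cB(\delta)=E(aT)+\theta_2E(cX)+r\delta .
\]
The identified set for this limit is $[\cB(\dl),\cB(\du)]$.

We treat the lower end. The upper end follows on replacing $(T,\beta^b,\beta^w)$ by $(1-T,1-\beta^b,1-\beta^w)$. Let $\gamma_*$ be the compatible parameter with $\delta=\dl$, and write $\mu_*,\zeta_*,b_*,w_*$ for its mean functions. The slacks of the sharp and the relaxed inequality are
\[
e=\zeta_*(X)-E(L|W),\qquad e^J=\zeta_*(X)-L(X,m(X)).
\]
They are functions of $W$ with $0\le e\le e^J\le2$.

\section{Endpoints for the district level parameter}\label{secB}

Fix $\alpha\in(0,1/2)$ and $p\ge8$. Set
\[
z=\Phi^{-1}(1-\alpha),\quad \rho=\frac1{\log p},\quad \alpha_0=\frac{\rho\alpha}4,\quad \alpha_1=(1-\rho)\alpha,\quad \Lambda=\sqrt{\tfrac12\log(2/\alpha_0)} .
\]
Let $q$ be the smallest positive number such that
\begin{equation}\label{q}
\min\Big\{\exp\Big(-\frac{q^2}{2+2\rho}\Big),\ 1-\Phi\Big(\frac q{1+\rho}\Big)+\frac{4\rho}{q^2\sqrt{\alpha_1}}\Big\}\le\alpha_1 .
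\end{equation}
Then $q\to z$ as $p\to\infty$. The first $\lceil\rho^2p\rceil$ precincts form a pilot set $I_0$, and the others form $I_1$. A \emph{pilot quantity} is any measurable function of the design and of $(T_i)_{i\in I_0}$.

\subsection{A penalized Duncan--Davis bound}

Take pilot quantities $\tilde\gamma\in\Gamma$, $s>0$, and $v_i=(v_{i1},v_{i2})^\top$ for $i\in I_1$, with $3|v_i|\le\rho s$. Define
\[
A_i(t,y)=v_i^\top\{(t,y)^\top-\mu_{\tilde\gamma}(X_i)\},\qquad
F(\gamma)=\sum_{I_1}v_i^\top\mu_\gamma(X_i)-\sum_{I_0}a_ib_\gamma(X_i).
\]
With $H_0=\Lambda(\sum_{I_0}a_i^2)^{1/2}$, the lower endpoint is
\begin{equation}\label{BL}
\tilde B_L=\sum_{I_1}\min_{L_i\le y\le U_i}\Big\{(a_i+v_{i1})T_i+(c_i+v_{i2})y-\frac{A_i(T_i,y)^2}{2s}\Big\}
-\max_\Gamma F-\frac{q^2s}2-H_0 .
\end{equation}
If all $v_i=0$, the sum is the contribution of $I_1$ to the Duncan--Davis bound. In general the $v_i$ are Lagrange multipliers for the model. The quadratic term pays for sampling error. Because it is inside the minimum, it does so whatever the unobserved $Z_i$ may be.

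\subsection{Choosing the multipliers}

Let $\hat\gamma$, $\hat e_i$ and $\hat P_i$ be pilot estimates of $\gamma_*$, of $e_i=e(W_i)$, and of the law $P_i$ of $T_i$ given $W_i$. Each $\hat P_i$ is a probability law on $[0,1]$. Let $\epsilon=\epsilon_p\in(0,1/2)$ be a threshold. Put $\tilde e_i=\hat e_i1\{\hat e_i>\epsilon\}$. Obtain $\tilde\gamma$ from $\hat\gamma$ by moving coordinates below $\epsilon$ to $0$ and coordinates above $1-\epsilon$ to $1$.

For variables $v_i$, $k_i$ and $s$, write $\eta_i=v_{i2}+c_i-k_i$ and
\[
\hat\Psi_i=\int\max_{y\in\{L(X_i,t),U(X_i,t)\}}\Big[\frac{A_i(t,y)^2}{2s}-\eta_i\{y-\zeta_{\tilde\gamma}(X_i)\}\Big]\hat P_i(dt).
\]
In (\ref{BL}) we use a measurably chosen minimizer of
\begin{equation}\label{prog}
\hat J=\sum_{I_1}\Big\{k_i\tilde e_i+\hat\Psi_i+\rho^2\Big(|\eta_i|+\frac{|v_i|^2}s\Big)\Big\}+\max_\Gamma F-F(\tilde\gamma)+\frac{z^2s}2
\end{equation}
subject to $3|v_i|\le\rho s$, $\sum|v_i|^2\le\rho$, $0\le k_i\le1$ and $1/p\le s\le1$. This is a convex program on a nonempty compact set. The upper endpoint $\tilde B_U$ is one minus the lower endpoint computed from the data $1-T_i$.

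\section{Finite-sample confidence intervals for $B$ and their optimality}\label{secci}

We first form a coarse interval. Let $H_R=\{2p\log(4p^4/\alpha_0)\}^{1/2}$. Let $\hat\Gamma$ be the set of $\gamma\in\Gamma$ such that, for every axis-parallel rectangle $R$, each of
\[
\Big|\sum_{W_i\in R}\{T_i-m_\gamma(X_i)\}\Big|,\qquad
\sum_{W_i\in R}\{L_i-\zeta_\gamma(X_i)\},\qquad
\sum_{W_i\in R}\{\zeta_\gamma(X_i)-U_i\}
\]
is at most $H_R$. Rectangles serve here as instruments, as in Andrews and Shi (2013). Put
\[
H_B=\Lambda\Big(\sum_{i=1}^pa_i^2\Big)^{1/2},\qquad H_L=\Lambda\Big\{\sum_{I_1}(a_i+3|v_i|)^2\Big\}^{1/2}.
\]
Let $CI^0$ be the interval $\{\bar B(\gamma):\gamma\in\hat\Gamma\}$, widened by $H_B$ on each side.

\begin{defn}
If $\tilde B_U-\tilde B_L>2(H_B+H_L)$, let $CI=CI^0\cap DD\cap[\tilde B_L,\tilde B_U]$. Otherwise let $CI=CI^0\cap DD$. Write $\hat B_L$ for the largest lower endpoint, and $\hat B_U$ for the smallest upper endpoint, of the intervals being intersected.
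\end{defn}

Next we define accuracy. Let $\cQ$ be the set of laws that satisfy Assumption \ref{A1} with parameter $\gamma_*$ and generate $P$. The data cannot distinguish these laws, and under each of them $B$ tends to the lower end of the identified set. The \emph{margin} of a lower limit $B_L'$ is
\[
\cR_p(B'_L)=\sup_{Q\in\cQ}\operatorname{med}_Q(B-B'_L),
\]
where med is the smallest median. Call a sequence of possibly randomized limits $B'_L$, computed from $(W_i,T_i)_{i\le p}$, \emph{valid} if $\limsup_p\sup_QQ(B<B'_L)\le\alpha$. This supremum is over all laws that satisfy Assumption \ref{A1} and give $W$ the same distribution as $P$ does. A valid sequence may depend on $P$.

For $v\in\mathbb R^2$, let $V(W,v)$ be the largest value of $\var(v^\top Y|W)$ over all conditional laws of $Z$ given $(W,T)$ with $L\le Z\le U$ and $E(Z|W)=\zeta_*(X)$. Call a square integrable function $v=(v_1,v_2)^\top$ of $W$ \emph{admissible} if $k=v_2+c\ge0$. Define
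\begin{equation}\label{omega}
\omega_p=\inf_{v\text{ admissible}}J(v),\quad
J(v)=E(ke)+\max_{\gamma\in\Gamma}E\{v^\top(\mu_\gamma-\mu_*)\}+z\sqrt{\frac{EV(W,v)}p}.
\end{equation}
The three terms are nonnegative. They measure the slack in $Z\ge L$, the slack in $\gamma\in\Gamma$, and the worst-case sampling error.

The following two assumptions are used only for accuracy. Let $\sigma^2=\min_{t\in\mathbb R}\var(L-tT|W)$.

\begin{assm}\label{A2} (Regularity.) $N$ is bounded, and for some $\varepsilon_0>0$:
\begin{description}
\item (i) $\dl<\du$ and $E(ce)>0$;
\item (ii) almost surely $\var(T|W)\ge\varepsilon_0$, and at least one of $\sigma^2\ge\varepsilon_0$ and $e\ge\varepsilon_0e^J$ holds;
\item (iii) either $\dl=\dl^J$, or $P(e\le y)\ge y^{1/\varepsilon_0}$ for all small $y>0$.
\end{description}
\end{assm}

The condition $E(ce)>0$ says that the model improves on the Duncan--Davis lower bound. The alternative $e\ge\varepsilon_0e^J$ holds wherever $e\ge2\varepsilon_0$, and, for $\varepsilon_0\le1$, wherever $T$ stays on one side of the kink. Ties between binding constraints are allowed.

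\begin{assm}\label{A3} (Pilot accuracy.) We have $\epsilon=o(\rho^2)$ and $p\epsilon^2P(0<e\le2\epsilon)=o(\rho^2)$. With $d_K$ the Kolmogorov distance,
\[
|\hat\gamma-\gamma_*|+\max_{I_1}|\hat e_i-e_i|=o_P(\epsilon),\qquad \max_{I_1}d_K(\hat P_i,P_i)=o_P(\rho^2).
\]
\end{assm}

\begin{thm}\label{main} Let Assumption \ref{A1} hold.
\begin{description}
\item (a) (Coverage.) For every $p\ge8$ and any pilot estimates,
\[
\Pr(B\in CI\mid W_1,\dots,W_p)\ge1-\alpha .
\]
\item (b) (Sharpness.) For any pilot estimates, $\hat B_L\to\cB(\dl)$ and $\hat B_U\to\cB(\du)$ in probability.
\item (c) (Lower bound.) Under Assumption \ref{A2}, every valid sequence satisfies
\[
\liminf_{p\to\infty}\cR_p(B_L')/\omega_p\ge1 .
\]
\item (d) (Attainment.) Under Assumptions \ref{A2} and \ref{A3}, $\cR_p(\hat B_L)/\omega_p\to1$.
\end{description}
Parts (c) and (d) also hold for the upper endpoint under the mirrored assumptions.
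\end{thm}

The theorem is proved in Appendices A--D. The next two propositions are proved in Appendix E. The first evaluates the optimal margin and compares it with that of JKST. Let $B_L^J$ be the lower endpoint in their Proposition 4, with multiplier $x=z$, unweighted least squares, and any value $\lambda\in[0,1]$ of their tuning constant.

\begin{prop}\label{rates} Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{description}
\item (a) Suppose $\dl>\dl^J$. Then $\liminf\cR_p(B_L^J)>0$, whereas $\omega_p\to0$. Suppose further that, as $y\downarrow0$, $P(e\le y)\sim Ky^\kappa$ and $\sigma^2\to\sigma_0^2$ uniformly on $\{e\le y\}$, where $K,\kappa,\sigma_0>0$. Then
\begin{equation}\label{const}
\omega_p\sim r\Big\{\frac{(\kappa+1)(\kappa+2)z^2\sigma_0^2}{2Kp}\Big\}^{1/(\kappa+2)} .
\end{equation}
\item (b) Suppose $\dl=\dl^J$. Then $\omega_p$ is of exact order $p^{-1/2}$. Under the tie-breaking conditions of JKST, $\limsup\omega_p/\cR_p(B_L^J)\le1$. If $0<X<1$ almost surely, this inequality is strict, except possibly when $\lambda=0$ and $b_*\equiv1/2$.
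\end{description}
\end{prop}

A quadratic tangency has $\kappa=1/2$ and rate $p^{-2/5}$. A slack that vanishes linearly at an end of the support has $\kappa=1$ and rate $p^{-1/3}$. The second proposition shows that standard smoothers are accurate enough for the pilot.

\begin{prop}\label{pilot}
Suppose $N$ takes finitely many values. Given each value, suppose that $X$ is supported on a known interval with density bounded away from zero and infinity, that $E(L|W)$ is H\"older of order $d\ge1$ in $X$, and that the law of $T$ given $W$ is H\"older continuous in $X$ for $d_K$. If $P(0<e\le y)=O(y^\kappa)$ with $d\kappa>1$, then Assumption \ref{A2}(iii) holds. Moreover, the pilot described in Appendix E satisfies Assumption \ref{A3}, with $\epsilon=p^{-d/(2d+1)}\log^2p$ for large $p$.
\end{prop}

\section{Analytic examples}\label{secex}

Let $N$ be constant, $X\sim Unif[0,1]$ and $[l,u]=[0,1]$. Then $c=2X(1-X)$ and $r=1/3$. Both examples are compatible with Assumption \ref{A1}, for instance through $\beta^b=\beta^w=T$.

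\begin{description}
\item Example 1: Let $f(x)=f_0+(x-1/2)^2$ with $0<f_0\le3/4$. Given $X$, let $T$ be uniform on $[0,1]$ with probability $f(X)$, and otherwise equal to $0$ or $1$ with equal chances. For uniform $T$, both $-L(x,T)$ and $U(x,T)$ are uniform on $[0,1]$. Hence $E(U|W)=-E(L|W)=f(X)/2$ and $\du=-\dl=f_0/2$, while $\du^J=-\dl^J=1/2$.

The width of $CI$ tends to $f_0/3$. The JKST interval reduces in the limit to $DD$, of width $E\{cf(X)\}=f_0/3+1/60$. The ratio of the widths tends to zero with $f_0$.

Here $e=(X-1/2)^2/2$, so $\kappa=1/2$ and $K=2\sqrt2$. At $X=1/2$, $L$ and $T$ are uncorrelated, so $\sigma_0^2=f_0/3-f_0^2/4$. Assumption \ref{A2} holds, and Proposition \ref{pilot} applies with $d=3$. Thus
\[
\cR_p(\hat B_L)\sim\frac13\Big(\frac{15z^2\sigma_0^2}{16\sqrt2\,p}\Big)^{2/5},
\]
and no valid procedure has a smaller constant.

\item Example 2: Let $T\sim Unif[0,2t_0]$ be independent of $X$, with $0<t_0<1/4$. Then $\dl^J=-t_0$ and
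\[
E(L|X=x)=-\frac{t_0}{1-x}+\frac{(2t_0+x-1)_+^2}{4t_0x(1-x)} .
\]
It follows that $\dl=\dl^J$. We have $e=e^J=t_0X/(1-X)$ for $X\le1-2t_0$, and $e$ is bounded away from zero elsewhere. Assumption \ref{A2} holds, and Proposition \ref{pilot} applies with $\kappa=1$ and $d=2$.

Since $b_*(x)=t_0x$, the conditional variances of $\beta^b$ and $T$ are at most $t_0$. The bound (\ref{mink}) of Appendix E, with $\lambda=0$, gives $\omega_p\le Cz\sqrt{t_0/p}$ for an absolute constant $C$. The constant $s_1$ defined there satisfies $s_1^2\ge E\{X^2(1-X)^2\}=1/30$ for every $\lambda$. So the JKST margin is at least $(1+o(1))z/\sqrt{30p}$, and the limiting ratio of the margins is $O(\sqrt{t_0})$.
\end{description}

\section{Scope and limitations}\label{seclim}

The proof of Theorem \ref{main}(a) uses only that, given the design, the precincts are independent and have the stated means. They need not be identically distributed, and $[l,u]$ may be the observed range of the $X_i$. Like JKST, we give no guarantee when the contextual effects are not linear.

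Coverage is uniform over the model, but optimality is asserted at each fixed regular $P$, and for the median. It therefore does not conflict with the logarithmic factors that are necessary in worst-case testing over smoothness classes. Part (c) also does not apply to procedures whose coverage is conditional on an extra smoothness assumption.

The constants in the construction were chosen to keep the proofs short, and convergence is slow. For $p=1000$ and $\alpha=0.05$, (\ref{q}) gives $q\approx2.69$, against $z\approx1.64$. We report no simulations or data analyses, and we do not claim that $CI$ is shorter than the JKST interval at moderate $p$.

\section{Discussion}\label{secdisc}

JKST leave open the best choice of $\lambda$. Appendix E shows that, when their bound is sharp, each $\lambda$ corresponds to one admissible function in (\ref{omega}). Theorem \ref{main} optimizes over all admissible functions and shows that no other valid procedure does better.

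Smoothness enters only through the pilot. When $d\kappa>1$, the slack can be estimated accurately enough to find the best weights from a vanishing fraction of the data, while coverage never depends on that estimate. It would be interesting to extend the optimality result to $R\times C$ tables. There several parameters are unidentified, and the extreme parameter $\gamma_*$ need not be unique.

\section*{REFERENCES}
\begin{description}\small
\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. Econometrica 81, 609--666.
\item Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. Econometrica 78, 119--157.
\item Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. Journal of Econometrics 186, 51--65.
\item Armstrong, T. B. and Chan, H. P. (2016). Multiscale adaptive inference on conditional moment inequalities. Journal of Econometrics 194, 24--43.
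\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. Econometrica 86, 655--683.
\item Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. Annals of Statistics 42, 850--871.
\item Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
\item Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. Journal of Econometrics 188, 447--465.
\item Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. Econometrica 81, 667--737.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. Econometric Theory 34, 186--227.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. Annals of Statistics 22, 238--270.
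\item Duncan, O. D. and Davis, B. (1953). An alternative to ecological correlation. American Sociological Review 18, 665--666.
\item Elzayn, H., Goldin, J., Guage, C., Ho, D. and Morton, C. (2026). Monotone ecological inference. Political Analysis, doi:10.1017/pan.2026.10048.
\item Fankhauser, M. and Peled, G. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.
\item Goodman, L. (1953). Ecological regressions and behavior of individuals. American Sociological Review 18, 663--664.
\item Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. Econometrica 72, 1845--1857.
\item Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Jiang, W., King, G., Schmaltz, A. and Tanner, M. A. (2018). Ecological regression with partial identification. arXiv:1804.05803. Revised version in Political Analysis 28 (2020), 65--86.
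\item King, G. (1997). A Solution to the Ecological Inference Problem. Princeton University Press.
\item Kuriwaki, S. and McCartan, C. (2026). The role of confounders and linearity in ecological inference: a reassessment. arXiv:2601.07668.
\item Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. Econometrica 70, 519--546.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. Annals of Statistics 28, 756--778.
\item Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82, 862--864.
\item Sion, M. (1958). On general minimax theorems. Pacific Journal of Mathematics 8, 171--176.
\end{description}

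\section*{Appendix A: Coverage and sharpness}

We use the Berry--Esseen theorem in the following form (see Shevtsova 2010). If independent centered summands are bounded by $h$ and their sum has variance $\varsigma^2>0$, then the law of the sum is within Kolmogorov distance $h/\varsigma$ of $N(0,\varsigma^2)$.

\begin{lem}\label{tail}
If the $\xi_i$ are independent with $|\xi_i|\le\rho$, then
$\Pr\{\sum(\xi_i-E\xi_i-\xi_i^2/2)>q^2/2\}\le\alpha_1$.
\end{lem}

Proof: Let $\psi_i=\xi_i-\xi_i^2/2$ and $t=1/(1+\rho)$. The inequality $\log(1+x)\ge x-x^2/\{2(1-|x|)\}$ gives $\exp(t\psi_i)\le1+t\xi_i$. Hence $E\exp\{t(\psi_i-E\xi_i)\}\le1$. By Markov's inequality, the probability is at most the first entry in (\ref{q}).

Let $\varsigma^2=\sum\var(\psi_i)$. The map $x\mapsto x-x^2/2$ is $(1+\rho)$-Lipschitz on $[-\rho,\rho]$, so $\varsigma^2\le(1+\rho)^2\sum E\xi_i^2$. The event in question is
\[
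\sum(\psi_i-E\psi_i)>\tfrac12\Big(q^2+\sum E\xi_i^2\Big),
\]
and the right side is at least $\max\{q^2/2,\ q\varsigma/(1+\rho)\}$. If $\varsigma\le q^2\sqrt{\alpha_1}/2$, Chebyshev's inequality gives the bound $\alpha_1$. Otherwise, since $|\psi_i-E\psi_i|\le2\rho$, the Berry--Esseen theorem gives the second entry in (\ref{q}). Q.E.D.

\medskip\noindent{\bf Proof of Theorem \ref{main}(a).} Condition on the design, and let $\gamma$ be the true parameter. Let $\cF$ be generated by the design and by $(\beta_i^b,\beta^w_i)_{i\in I_0}$. For $i\in I_1$ put
\[
R_i=\max_{L_i\le y\le U_i}\Big\{(c_i+v_{i2})(Z_i-y)+\frac{A_i(T_i,y)^2}{2s}\Big\}\ \ge\ \frac{A_i(Y_i)^2}{2s}.
\]
Rearranging (\ref{BL}) gives
\begin{equation}\label{id}
B-\tilde B_L=\sum_{I_1}\big[R_i-v_i^\top\{Y_i-\mu_\gamma(X_i)\}\big]+\{\max_\Gamma F-F(\gamma)\}+\frac{q^2s}2+H_0+\Omega,
\end{equation}
where $\Omega=\sum_{I_0}a_i\{\beta_i^b-b_\gamma(X_i)\}$. Since $|A_i|\le\sqrt5|v_i|$, the variables $\xi_i=A_i(Y_i)/s$ are bounded by $\rho$. If $|\Omega|\le H_0$ and $B<\tilde B_L$, then (\ref{id}) forces the event of Lemma \ref{tail}. By symmetry we conclude that, on $\{|\Omega|\le H_0\}$,
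\begin{equation}\label{one}
\Pr(B<\tilde B_L|\cF)\le\alpha_1,\qquad \Pr(B>\tilde B_U|\cF)\le\alpha_1 .
\end{equation}

The $i$th summand of (\ref{BL}) has range at most $a_i+\sqrt5(1+\rho/2)|v_i|\le a_i+3|v_i|$. Rectangles cut out at most $p^4$ nonempty sets of precincts. Write $\bar B_L=E(\tilde B_L|\cF)$. By Hoeffding's inequality, each of the four events
\[
\gamma\in\hat\Gamma,\qquad |B-\bar B(\gamma)|\le H_B,\qquad|\Omega|\le H_0,\qquad|\tilde B_L-\bar B_L|\le H_L
\]
fails with probability at most $\alpha_0$.

Suppose all four hold. Then $B\in CI^0\cap DD$. So a miss requires $\tilde B_U-\tilde B_L>2(H_B+H_L)$ and $B\notin[\tilde B_L,\tilde B_U]$. Let $\mathcal E=\{\bar B(\gamma)\le\bar B_L+H_B+H_L\}$, which belongs to $\cF$. A miss with $B<\tilde B_L$ implies $\mathcal E$. A miss with $B>\tilde B_U$ implies
\[
\bar B(\gamma)>\tilde B_U-H_B>\tilde B_L+H_B+2H_L\ge\bar B_L+H_B+H_L,
\]
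so that $\mathcal E$ fails. Apply the first bound of (\ref{one}) on $\mathcal E$ and the second on its complement. The probability of a miss is at most $\alpha_1+4\alpha_0=\alpha$. Q.E.D.

\medskip\noindent{\bf Proof of Theorem \ref{main}(b).} The law of the endpoints depends only on $P$, so we may compute under a law in $\cQ$. We have $\sum a_i^2=O_P(1/p)$, $\sum|v_i|^2\le\rho$ and $\Lambda^2=O(\log\log p)$. Hence $H_B,H_L\to0$ in probability. Taking $y=Z_i$ in (\ref{BL}) shows that $\bar B_L\le\bar B(\gamma_*)$. Since $\alpha_0\to0$, this and symmetry give
\begin{equation}\label{out}
\tilde B_L\le\cB(\dl)+o_P(1),\qquad \tilde B_U\ge\cB(\du)-o_P(1).
\end{equation}
Also $B\in CI^0\cap DD$ with probability tending to one. Thus $\hat B_L\le\cB(\dl)+o_P(1)$.

Conversely, apply the strong law to the countably many half-open rectangles $R$ with rational corners. Since $H_R/p\to0$, almost surely every limit point $\gamma$ of a sequence $\gamma_p\in\hat\Gamma$ satisfies
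\[
E(T-m_\gamma;W\in R)=0,\quad E(L-\zeta_\gamma;W\in R)\le0,\quad E(\zeta_\gamma-U;W\in R)\le0
\]
for all these $R$. The relations extend to Borel sets, so $\gamma$ is compatible by Proposition \ref{ident}. As $\bar B(\gamma)\to E(ab_\gamma)$ uniformly on $\Gamma$, we get $\hat B_L\ge\inf CI^0\ge\cB(\dl)-o_P(1)$. The upper endpoint is symmetric. Q.E.D.

\section*{Appendix B: The population program}

From now on Assumption \ref{A2} holds and $p$ is large. The letter $C$ denotes positive constants that depend only on $P,\alpha,l,u$.

\medskip\noindent{\bf The worst-case variance.} Let $\Pi$ be the set of functions $\pi(W,T)\in[0,1]$ with $E\{\pi(U-L)|W\}=e$. It is nonempty, convex and weak$^*$ compact in $L^\infty(P)$. Each $\pi$ defines a law $Q^\pi\in\cQ$, under which $Z=U$ with probability $\pi$ and $Z=L$ otherwise. The conditional covariance matrix $\Sigma_\pi(W)$ of $Y$ is affine in $\pi$, because the conditional mean is fixed.

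For every function $v(W)$ there are $\pi\in\Pi$ and $\nu(W)$ with $|\nu|\le5|v|^2$ such that
\begin{equation}\label{dual}
V(W,v)=v^\top\Sigma_\pi v=E\Big(\max_{y\in\{L,U\}}\big[\{v^\top((T,y)^\top-\mu_*)\}^2-\nu(y-\zeta_*)\big]\,\Big|\,W\Big).
\end{equation}
Indeed, by convexity in $y$, the right side bounds $V$ for every $\nu$. The chord of the squared term over $[L,U]$ has a slope $\ell$ with $|\ell|\le5|v|^2$; put $\ell=0$ if $L=U$. Take the smallest $\nu\ge-5|v|^2$ with $E\{(U-L)1(\ell>\nu)|W\}\le e$. Let $\pi=1$ where $\ell>\nu$ and $\pi=0$ where $\ell<\nu$. Where $\ell=\nu$, give $\pi$ the value, depending on $W$, that puts it in $\Pi$. Under $Q^\pi$ the variable $Z$ attains the maximum, which proves (\ref{dual}).

Now take instead $\pi=e/E(U-L|W)$. Then
\[
E\{\var(Z|W,T)|W\}\ge\pi(1-\pi)\{E(U-L|W)\}^2=e\{E(U|W)-\zeta_*\}\ge e(\du-\dl).
\]
So $V(W,v)\ge(\du-\dl)ev_2^2$. For every admissible $v$, the Cauchy--Schwarz inequality then gives
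\begin{equation}\label{floor}
0<E(ce)=E(ke)-E(v_2e)\le E(ke)+C\{EV(W,v)\}^{1/2}.
\end{equation}

\medskip\noindent{\bf A regularized program.} Let $J^\rho$ be $J$ with $EV(W,v)$ replaced by $EV(W,v)+\rho E|v|^2$. Let $\omega=\inf J^\rho$, so that $\omega\ge\omega_p$. Appendix C shows that $\omega\sim\omega_p$.

We first check that $\omega$ is bounded by a negative power of $p$. As $v_1$ ranges over quadratic polynomials in $X$, $E(v_1m_\gamma)$ ranges over all linear functions of $\theta$.

If $\dl=\dl^J$, let $g_0+g^\top\theta$ be an affine piece of $\dl^J$ that is active at $\gamma_*$. Take $k=0$, and take a quadratic $v_1$ with $E(v^\top\mu_\gamma)=-r(\delta-g^\top\theta)$. The first two terms of $J^\rho$ vanish, so $\omega=O(p^{-1/2})$.

Otherwise take $k=r1(e\le y)/P(e\le y)$ with $y=p^{-\varepsilon_0/2}$. Take a quadratic $v_1$ with $E(v^\top\mu_\gamma)\equiv0$; its coefficients are bounded. Then $\omega\le ry+Cp^{-1/4}$.

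In both cases $\omega=o(\rho^j)$ for every $j$. We use this freely below.

\begin{lem}\label{saddle}
There are an admissible $v$, a point $\gamma^\dagger\in\Gamma$ and $\pi\in\Pi$ with the following properties. Put
\[
M=\Sigma_\pi+\rho I,\quad D=\mu_{\gamma^\dagger}-\mu_*,\quad s_0=\frac1z\sqrt{\frac{E(v^\top Mv)}p},\quad \tau=\frac1{ps_0},\quad F^0(\gamma)=E(v^\top\mu_\gamma).
\]
Then, with the pointwise statements holding almost surely,
\begin{gather}
EV(W,v)+\rho E|v|^2=z^2ps_0^2,\qquad \omega=E(ke)+\max_\Gamma F^0-F^0(\gamma_*)+z^2s_0,\label{val}\\
D_1+\tau(Mv)_1=0,\qquad e^\dagger:=e+D_2+\tau(Mv)_2\ge0,\qquad ke^\dagger=0,\label{kkt}\\
\omega=E\{c(e-e^\dagger)\},\label{val2}\\
p^{-1/2}/C\le s_0\le C\omega,\qquad|\gamma^\dagger-\gamma_*|\le C\omega,\qquad\tau|v|\le C\omega/\rho.\label{size}
\end{gather}
\end{lem}

Proof: Let
\[
\mathcal K(v;\gamma,\pi)=E(ke)+E\{v^\top(\mu_\gamma-\mu_*)\}+z\big[E\{v^\top(\Sigma_\pi+\rho I)v\}/p\big]^{1/2}.
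\]
By (\ref{dual}), $J^\rho=\max_{\Gamma\times\Pi}\mathcal K$. This function is convex, continuous and coercive on a closed convex subset of $L^2$, so it has a minimizer $v$. The function $\mathcal K$ is convex and continuous in $v$. It is concave and weak$^*$ continuous on the compact convex set $\Gamma\times\Pi$. Under these conditions the minimax theorem of Sion (1958) gives $(\gamma^\dagger,\pi)$ with $\inf\mathcal K(\cdot\,;\gamma^\dagger,\pi)=\omega$. So $(v;\gamma^\dagger,\pi)$ is a saddle point, which proves (\ref{val}) and $s_0\le C\omega$.

Since $E(ke)\le\omega\to0$, (\ref{floor}) gives $s_0\ge p^{-1/2}/C$. In particular $v\ne0$, so $\mathcal K(\cdot\,;\gamma^\dagger,\pi)$ is differentiable at $v$. Its first-order conditions under the constraint $k\ge0$ are (\ref{kkt}). They imply (\ref{val2}), because
\[
\omega=E(ke)+E\{v^\top(D+\tau Mv)\}=E(ke)+E\{(k-c)(e^\dagger-e)\}=E\{c(e-e^\dagger)\}.
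\]

Next, $E|\tau Mv|^2\le C\tau^2E(v^\top Mv)\le C/p$. By (\ref{kkt}), the quadratic polynomial $D_1$ therefore has coefficients of order $p^{-1/2}$. Hence $D_2=\delta^\dagger-\dl+O(p^{-1/2})$ uniformly. By (\ref{kkt}) and (\ref{val2}), $\omega=-E(cD_2)+O(p^{-1/2})$. As $r>0$ and $p^{-1/2}\le C\omega$, we obtain $|\gamma^\dagger-\gamma_*|\le C\omega$.

It remains to bound $v$. Where $v_2\le0$, we have $|v_2|\le c\le C$. There the first equation of (\ref{kkt}), with $M_{11}\ge\varepsilon_0$ and $\tau\le Cp^{-1/2}$, gives $\tau|v|\le C\omega$. Where $v_2>0$, we have $k>0$ and so $e^\dagger=0$. There
\[
\tau\rho|v|^2\le\tau v^\top Mv=-v^\top D-v_2e\le C\omega|v| .
\]
Q.E.D.

\section*{Appendix C: The lower bound}

We perturb the law $Q^\pi$ of Lemma \ref{saddle} into one that satisfies the model exactly and has a smaller district parameter. Expectations are under $Q^\pi$ unless marked otherwise.

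\medskip\noindent{\bf Step 1: a direction of perturbation.} We construct a function $\phi(W,Y)$ such that, with $\Delta=E(\phi Z|W)-D_2$,
\begin{gather}
E(\phi|W)=0,\qquad E(\phi T|W)=D_1,\qquad E(\phi L|W)\le e+D_2,\label{phi1}\\
\|\phi\|_\infty\to0,\qquad\limsup pE\phi^2\le z^2,\qquad E(c\Delta)\sim\omega.\label{phi2}
\end{gather}
Start from $\phi^0=-\tau v^\top(Y-\mu_*)$. It satisfies $pE(\phi^0)^2\le z^2$ and, by (\ref{kkt}),
\begin{equation}\label{phi0}
E(\phi^0T|W)=D_1+\tau\rho v_1,\qquad E(\phi^0Z|W)=D_2+e-e^\dagger+\tau\rho v_2 .
\end{equation}
Then $\phi^1=\phi^0-\tau\rho v_1(T-m)/\var(T|W)$ satisfies the two equalities in (\ref{phi1}), and $|\phi^1|\le C\tau|v|=o(\rho)$. The amount by which it violates the inequality is
\[
\Upsilon=\{E(\phi^1L|W)-e-D_2\}_+=\big[E\{(1+\phi^1)L|W\}-\zeta_{\gamma^\dagger}\big]_+ .
\]
Since $Z-L\ge0$ has conditional mean $e$, (\ref{phi0}) gives $\Upsilon\le C\tau|v|(\rho+e)$. Also $\Upsilon=0$ where $e>\rho$, because $|\phi^1|+|D_2|=o(\rho)$. Hence $\Upsilon\le C\tau\rho|v|$ everywhere.

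We claim that $\Upsilon=0$ where $e\ge\varepsilon_0e^J$. For $0<x<1$,
\[
L(x,t)=-\frac t{1-x}+\frac{(t+x-1)_+}{x(1-x)} .
\]
So for any law of $T$, the Jensen gap $EL(x,T)-L(x,ET)$ equals
\[
\min\{E(T+x-1)_+,\ E(1-x-T)_+\}/\{x(1-x)\}.
\]
For $x\in\{0,1\}$ the gap is zero. Under $P$ the conditional gap is $e^J-e\le(1-\varepsilon_0)e^J$. By the last display, reweighting by $1+\phi^1$ multiplies it by at most $1+\|\phi^1\|_\infty$. The reweighted mean of $T$ is $m_{\gamma^\dagger}$. On the other hand,
\[
\zeta_\gamma(x)-L(x,m_\gamma(x))=\min\Big\{\frac{b_\gamma(x)}{1-x},\frac{1-w_\gamma(x)}x\Big\}.
\]
Since $\gamma^\dagger\to\gamma_*$ within $\Gamma$, we have $b_{\gamma^\dagger}\ge(1-o(1))b_*$ and $1-w_{\gamma^\dagger}\ge(1-o(1))(1-w_*)$ at $l$ and $u$. By linearity these hold uniformly on $[l,u]$. Thus $\zeta_{\gamma^\dagger}-L(X,m_{\gamma^\dagger})\ge(1-o(1))e^J$, which for large $p$ is at least the reweighted gap. This proves the claim.

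By Assumption \ref{A2}(ii), $\sigma^2\ge\varepsilon_0$ wherever $\Upsilon>0$. Let $L^\perp$ be the residual of the linear regression of $L$ on $(1,T)$ given $W$. It is bounded because $\var(T|W)\ge\varepsilon_0$. Put $\phi=\phi^1-\Upsilon L^\perp/\sigma^2$ where $\Upsilon>0$, and $\phi=\phi^1$ elsewhere. Then (\ref{phi1}) holds and $|\phi-\phi^0|\le C\tau\rho|v|$. By (\ref{val}), $E(\tau\rho|v|)^2\le z^2\rho/p$. Together with (\ref{val2}), (\ref{size}) and (\ref{phi0}), this gives (\ref{phi2}).

\medskip\noindent{\bf Step 2: $\omega\sim\omega_p$.} Fix $t\in(0,1)$. By (\ref{phi1}), $\Delta\le(1+\|\phi\|_\infty)e$. So for large $p$ we have $t\Delta\le e$ and $t^2pE\phi^2\le z^2$. Let $v'$ be admissible, with $k'=v_2'+c$. The second term of $J(v')$ is at least $tE(v'^\top D)$. By Cauchy--Schwarz, the third term is at least
\[
-tE\{\phi\,v'^\top(Y-\mu_*)\}=-tE(v'^\top D)-tE(v_2'\Delta).
\]
Hence $J(v')\ge E\{k'(e-t\Delta)\}+tE(c\Delta)\ge(t-o(1))\omega$, uniformly in $v'$. Let $t\uparrow1$.

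\medskip\noindent{\bf Step 3: a law in the model.} Fix $t\in(0,1)$. Let $Q'$ have density $1+t\phi$ with respect to $Q^\pi$, and let $\gamma_t=\gamma_*+t(\gamma^\dagger-\gamma_*)\in\Gamma$. The law of $W$ is unchanged. By (\ref{phi1}), and because $E(U|W)-\zeta_*\ge\du-\dl>0$, for large $p$ we have
\[
E'(T|W)=m_{\gamma_t},\qquad E'(L|W)\le\zeta_{\gamma_t}\le E'(U|W),\qquad E'(Z|W)=\zeta_{\gamma_t}+t\Delta .
\]
Define $Z'$ by randomly replacing $Z$ with $L$ where $\Delta>0$, and with $U$ where $\Delta<0$. Choose the replacement probability, as a function of $W$, so that $E'(Z'|W)=\zeta_{\gamma_t}$. The last display shows that this is possible. Under $Q'$, the vector $(W,T,Z')$ then satisfies Assumption \ref{A1} with parameter $\gamma_t$.

Let $B'$ be the district parameter formed from the $Z_i'$. Given $W$, the difference $Z-Z'$ has one sign and has mean $t\Delta$. So $E'(Z-Z')^2\le2\|\Delta\|_\infty\to0$. Also $c_i$ equals $c(W_i)/p$ times a common factor $1+O_P(p^{-1/2})$. By Chebyshev's inequality, under $Q'$,
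\[
B-B'=\sum_ic_i(Z_i-Z_i')=t\omega+o_P(\omega).
\]
A valid sequence has $Q'(B'<B_L')\le\alpha+o(1)$. Since $t^2<t$, it follows that
\[
Q'(B-B_L'<t^2\omega)\le\alpha+o(1).
\]

\medskip\noindent{\bf Step 4: testing.} Pass to a subsequence on which $pE\phi^2\to\varsigma^2\le z^2$. Since $\|\phi\|_\infty\to0$, a Taylor expansion and Lindeberg's theorem apply to the log likelihood ratio $\sum_i\log(1+t\phi_i)$. It tends in law to $N(-t^2\varsigma^2/2,t^2\varsigma^2)$ under $Q^\pi$ and to $N(t^2\varsigma^2/2,t^2\varsigma^2)$ under $Q'$. Apply the Neyman--Pearson lemma to the complete data $(W_i,Y_i)_{i\le p}$. It gives
\[
Q^\pi(B-B_L'<t^2\omega)\le\Phi(tz-z)+o(1),
\]
which is below $1/2$ for large $p$. Every subsequence has a further subsequence of this kind, so $\cR_p(B_L')\ge t^2\omega$ for all large $p$. Letting $t\uparrow1$ proves Theorem \ref{main}(c). Q.E.D.

\section*{Appendix D: The interval attains the bound}

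Sums are over $I_1$ unless marked otherwise. All $o_P$ and $O_P$ terms in Steps 1--3 concern observable quantities, so they are uniform over $\cQ$.

\medskip\noindent{\bf Step 1: the effect of the pilot.} Let $\Psi_i$ be $\hat\Psi_i$ with $\hat P_i$ replaced by $P_i$, and with $\zeta_{\tilde\gamma}$ replaced by $\zeta_*$ in the term multiplying $\eta_i$. By convexity, the maximum may be taken over all of $[L,U]$. Inserting $y=Z_i$ under a law in $\cQ$ shows that $\Psi_i\ge0$.

The functions $L(x,\cdot)$ and $U(x,\cdot)$ have total variation at most $2$. So the integrand of $\hat\Psi_i$ has total variation at most $C(|\eta_i|+|v_i|^2/s)$. Integration by parts and Assumption \ref{A3} give, uniformly in $i$ and in the variables of the program,
\begin{equation}\label{p1}
|\hat\Psi_i-\Psi_i|\le o_P(\rho^2)\,(|\eta_i|+|v_i|^2/s).
\end{equation}

With probability tending to one, $\tilde\gamma$ agrees with $\gamma_*$ in the coordinates where $\gamma_*$ is $0$ or $1$. The other coordinates converge. For a linear function $F(\gamma)=\sum_jF_j\gamma_j$, we have $\max_\Gamma F-F(\gamma)=\sum_j\{F_j^+(1-\gamma_j)+F_j^-\gamma_j\}$. Hence, uniformly in $F$,
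\begin{equation}\label{p2}
\max_\Gamma F-F(\tilde\gamma)=(1+o_P(1))\{\max_\Gamma F-F(\gamma_*)\}.
\end{equation}
Finally, separate the cases $\hat e_i>\epsilon$ and $\hat e_i\le\epsilon$. With probability tending to one, uniformly in $i$,
\begin{equation}\label{p3}
\tilde e_i\le(1+o_P(1))e_i,\qquad e_i\le(1+o_P(1))\tilde e_i+2\epsilon1(0<e_i\le2\epsilon).
\end{equation}

\medskip\noindent{\bf Step 2: $\min\hat J\le\omega+o_P(\omega)$.} We build a feasible point from the functions $v,k$ of Lemma \ref{saddle} and the multiplier $\nu$ in (\ref{dual}). Put
\[
s=s_0,\qquad v_i^0=v(W_i)/p,\qquad\eta_i=\nu(W_i)/(2sp^2).
\]
Then $|\eta_i|\le C|v_i^0|^2/s$. By (\ref{val}) and (\ref{size}),
\begin{equation}\label{ord}
\max|v_i^0|\le\frac{Cs\omega}\rho,\quad\frac{\|k\|_\infty}p\le\frac{C\omega^2}\rho,\quad\sum|v_i^0|^2=O_P\Big(\frac{s^2}\rho\Big),\quad\sum|\eta_i|=O_P\Big(\frac s\rho\Big).
\end{equation}
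We now adjust the $v_i^0$ so that $F$ is nearly proportional to $F^0$.

Let $\chi_0=(\sum_{i=1}^pc_i-\sum\eta_i)/r$, which is $1+O_P(\rho^2)$. Set $k_i=\chi k(W_i)/p$ and $v_{i2}=k_i+\eta_i-c_i$, with $\chi$ chosen as follows. If $Ek<\omega^{3/2}$, let $\chi=1$. Otherwise choose $\chi$ so that $\sum k_i=\chi_0Ek$. In the second case, $\sum k(W_i)/(pEk)$ has mean $1+O(\rho^2)$ and variance at most $C\omega^{1/2}/\rho$. So $\chi=1+O_P(\rho^2)$ in both cases.

In the coordinates $(\theta,\delta)$, the coefficient of $\delta$ in $F-\chi_0F^0$ is $\sum k_i-\chi_0Ek$. This is either zero or $O_P(\omega^{3/2})$. Moreover,
\[
v_{i2}-v_{i2}^0=(\chi-1)k(W_i)/p+\eta_i-\{c_i-c(W_i)/p\},
\]
so (\ref{ord}) gives $\sum(v_{i2}-v_{i2}^0)^2=O_P(\rho^3s^2)$.

If we took $v_{i1}=v_{i1}^0$, the coefficients of $\theta$ in $F-\chi_0F^0$ would have four sources:
\begin{itemize}
\item the change in $v_{i2}$, of order $O_P(\rho^{3/2}s\sqrt p)$ by Cauchy--Schwarz;
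\item the pilot term of $F$, of order $O_P(\rho^2)$;
\item sampling error in $\sum v_i^{0\top}\mu_\gamma(X_i)$, of order $O_P(s/\sqrt\rho)$;
\item the factor $|I_1|/p-\chi_0$ multiplying $F^0$, of order $O_P(\rho^2)(E|v|^2)^{1/2}$.
\end{itemize}
All four are $O_P(\rho^{3/2}s\sqrt p)$. The sample Gram matrix of $(1,X,X^2)$ converges to an invertible matrix. We can therefore cancel these coefficients by taking $v_{i1}=v_{i1}^0+g(X_i)/p$, where $g$ is a quadratic with coefficients of that order. We have now arranged that
\begin{equation}\label{match}
\sup_\Gamma|F-\chi_0F^0|=o_P(\omega),\qquad\sum|v_i-v_i^0|^2=O_P(\rho^3s^2).
\end{equation}
By (\ref{ord}) and (\ref{match}), $\max|v_i|=o_P(\rho s)$, $\sum|v_i|^2=o_P(\rho)$ and $\max k_i=o_P(1)$. So the point is feasible with probability tending to one.

We evaluate (\ref{prog}) at this point. The penalty is $O_P(\rho s)$. By (\ref{dual}), replacing $(v_i,\tilde\gamma)$ by $(v_i^0,\gamma_*)$ inside $A_i$ turns $\Psi_i$ into $\Psi_i^0=V(W_i,v(W_i))/(2sp^2)$. The total change is at most
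\[
\frac Cs\sum\big(|v_i-v_i^0|+|v_i||\tilde\gamma-\gamma_*|\big)\big(|v_i|+|v_i^0|\big)=O_P(\rho s).
\]
The sums $\sum\Psi_i^0$ and $\sum k(W_i)e_i/p$ have means at most $z^2s/2$ and $E(ke)$, both of order at most $\omega$. Their terms are independent, nonnegative, and uniformly $o(\omega)$ by (\ref{ord}). So their variances are $o(\omega^2)$. Combining this with (\ref{p1})--(\ref{p3}), (\ref{match}) and (\ref{val}),
\[
\min\hat J\le E(ke)+\max_\Gamma F^0-F^0(\gamma_*)+z^2s_0+o_P(\omega)=\omega+o_P(\omega).
\]

\medskip\noindent{\bf Step 3: the true value of the minimizer.} From now on $(v_i,k_i,\eta_i,s)$ denotes the minimizer. By (\ref{p1}), with probability tending to one,
\[
\hat J\ge\sum\Big\{k_i\tilde e_i+\Psi_i+\frac{\rho^2}2\Big(|\eta_i|+\frac{|v_i|^2}s\Big)\Big\}+\max_\Gamma F-F(\tilde\gamma)+\frac{z^2s}2 .
\]
Every term on the right is nonnegative. So, with probability tending to one,
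\[
s\le C\omega,\qquad\sum|v_i|^2\le C\omega^2/\rho^2,\qquad\sum|\eta_i|\le C\omega/\rho^2 .
\]
Let $I_2=\{i\in I_1:0<e_i\le2\epsilon\}$. Assumption \ref{A3} gives $\epsilon|I_2|^{1/2}=o_P(\rho)$. Since $k_i\le|v_i|+c_i+|\eta_i|$,
\[
\epsilon\sum_{I_2}k_i\le\epsilon|I_2|^{1/2}O_P(\omega/\rho)+\epsilon\,O_P(\omega/\rho^2)=o_P(\omega).
\]
With (\ref{p2}), (\ref{p3}) and $q\to z$, we conclude that
\begin{equation}\label{true}
\mathcal J:=\sum(k_ie_i+\Psi_i)+\max_\Gamma F-F(\gamma_*)+\frac{q^2s}2\le\omega+o_P(\omega).
\end{equation}

\medskip\noindent{\bf Step 4: the median.} Let $Q\in\cQ$. Since $c_i+v_{i2}=k_i+\eta_i$ and $k_i\ge0$,
\[
R_i\le k_i(Z_i-L_i)+\eta_i(Z_i-\zeta_*)+\max_{L_i\le y\le U_i}\Big\{\frac{A_i(T_i,y)^2}{2s}-\eta_i(y-\zeta_*)\Big\}.
\]
Thus $E(R_i|\cF)\le k_ie_i+\Psi_i$. By (\ref{id}), $B-\tilde B_L\le S+\mathcal J+H_0+\Omega$, where
\[
S=\sum\big[R_i-E(R_i|\cF)-v_i^\top\{Y_i-\mu_*(X_i)\}\big].
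\]
The pilot terms satisfy $H_0+|\Omega|=O_P(\Lambda\rho/\sqrt p)=o_P(\omega)$, uniformly in $Q$.

Given $\cF$, the terms of $S$ are independent and centered. With probability tending to one, these terms and the $R_i$ are bounded by $C(a_i+|v_i|)\le C\rho\omega$, and $\mathcal J\le2\omega$. Using $A_i(Y_i)^2\le2sR_i$, we then have
\[
\var(S|\cF)\le2\sum E(R_i^2|\cF)+2\sum E\{A_i(Y_i)^2|\cF\}\le(C\rho\omega+4s)\mathcal J\le C\omega^2 .
\]
Fix $t>0$. If this variance is at most $t^2\omega^2/4$, then $Q(S\le t\omega|\cF)\ge3/4$ by Chebyshev's inequality. Otherwise the Berry--Esseen theorem gives $Q(S\le t\omega|\cF)\ge\Phi(t/C)-C\rho/t$. With (\ref{true}), it follows that
\[
\liminf_{p\to\infty}\ \inf_{Q\in\cQ}Q\{B-\tilde B_L\le(1+2t)\omega\}>1/2 .
\]
By (\ref{out}) and $\dl<\du$, the first case in the definition of $CI$ occurs with probability tending to one, and then $\hat B_L\ge\tilde B_L$. Hence $\limsup\cR_p(\hat B_L)/\omega\le1$. We showed that $\omega\sim\omega_p$, and $\hat B_L$ is valid by part (a). So part (c) gives the reverse inequality, and Theorem \ref{main}(d) follows. Q.E.D.

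\section*{Appendix E: Proofs of Propositions \ref{rates} and \ref{pilot}}

We use that $v\mapsto\{EV(W,v)\}^{1/2}$ is a seminorm. By (\ref{dual}), it is a supremum of seminorms.

\medskip\noindent{\bf Proposition \ref{rates}(a).} Under any law in $\cQ$, the difference $B-B_L^J$ converges in probability to $\min\{r(\dl-\dl^J),E(ce)\}>0$. Appendix B shows that $\omega_p\to0$.

Write the right side of (\ref{const}) as $rh$, and let $f=(h-e)_+$. Then
\[
Ef^2=\int_0^h2(h-y)P(e\le y)\,dy\sim z^2\sigma_0^2/p .
\]
Every law in $\cQ$ has $E\{(Z-L)^2|W\}\le2e$. So $V(W,v)^{1/2}$ differs from the conditional standard deviation of $v_1T+v_2L$ by at most $|v_2|\sqrt{2e}$. Let $\ell(W)$ now denote the slope of the conditional regression of $L$ on $T$; it is bounded. Uniformly on $\{e<h\}$,
\[
V(W,v)\ge(1-o(1))\sigma_0^2v_2^2,\qquad V(W,(-\ell,1)^\top)=(1+o(1))\sigma_0^2 .
\]

For the upper bound, take $k=rf/Ef$ and $v=k(-\ell,1)^\top+(g(X),-c)^\top$. Choose the quadratic $g$ so that $E(v^\top\mu_\gamma)\equiv0$. This is possible, with bounded coefficients, because $Ek=r$. As $f(e+f)=hf$,
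\[
J(v)\le r\,\frac{E(fe)+(1+o(1))Ef^2}{Ef}+O(p^{-1/2})=(1+o(1))rh .
\]

For the lower bound, fix $t\in(0,1)$. Since $\dl>\dl^J$, lowering $\delta$ from $\dl$ by $th$ stays within $\Gamma$ for large $p$. Also $th-e\le tf$. So every admissible $v$ satisfies
\[
J(v)\ge trh-tE(cf)-tE(v_2f)+z\{EV(W,v)/p\}^{1/2}.
\]
Here $E(cf)=o(h)$. By Cauchy--Schwarz, the last term is at least $tE(v_2f)$ for large $p$. Let $t\uparrow1$. Q.E.D.

\medskip\noindent{\bf Proposition \ref{rates}(b).} The order $p^{-1/2}$ follows from Appendix B and $\omega\sim\omega_p$. Fix a law in $\cQ$. Since $E(ce)>0$, intersecting with $DD$ leaves the JKST lower endpoint unchanged with probability tending to one. Under the tie-breaking conditions, a unique affine piece $g_0+g^\top\theta$ of $\dl^J$ is active. The expansion in Appendix A of JKST, combined with the usual linearization of least squares, reads
\[
B_L^J-B=\frac1p\sum_{i=1}^p(v'+v'')(W_i)^\top\{Y_i-\mu_*(X_i)\}-\frac{z(s_1+s_2)}{\sqrt p}+o_P(p^{-1/2}).
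\]
Here $v'=(-(1-\lambda)a,-c)^\top$, so that $v'^\top Y=-a(\beta^b-\lambda T)$. Next, $v''=(v_1'',0)^\top$, where $v_1''$ is the quadratic in $X$ for which $E\{(v'+v'')^\top\mu_\gamma\}=-r(\delta-g^\top\theta)$. The constants are the limits of their two scaled standard errors:
\[
s_1^2=E\big[a^2\{(1+\lambda)/2-\lambda X\}^2\big],\qquad s_2^2=E\{(v_1'')^2\var(T|W)\}.
\]
The sum is asymptotically centered normal, so $\cR_p(B_L^J)\ge(1+o(1))z(s_1+s_2)/\sqrt p$.

The function $v'+v''$ is admissible with $k=0$, and the second term of $J$ vanishes for it. Hence
\begin{equation}\label{mink}
\sqrt p\,\omega_p\le z\big[\{EV(W,v')\}^{1/2}+s_2\big].
\end{equation}
Finally, $\beta^b-\lambda T=(1-\lambda X)\beta^b-\lambda(1-X)\beta^w$, so
\[
V(W,v')^{1/2}\le a\big\{(1-\lambda X)\sqrt{b_*(1-b_*)}+\lambda(1-X)\sqrt{w_*(1-w_*)}\big\}\le a\{(1+\lambda)/2-\lambda X\}.
\]
Thus $EV(W,v')\le s_1^2$. Suppose $0<X<1$ almost surely. Equality then requires $b_*\equiv1/2$, and also $w_*\equiv1/2$ if $\lambda>0$. These cannot both hold, because $\dl=\dl^J$ puts $\gamma_*$ on the boundary of $\Gamma$. Q.E.D.

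\medskip\noindent{\bf Proposition \ref{pilot}.} If $\dl>\dl^J$, then $e$ is Lipschitz in $X$ and vanishes at some point of the support. So $P(e\le y)\ge y/C$ for small $y$, which gives Assumption \ref{A2}(iii).

Let $n=|I_0|$. Estimate $\theta$ by least squares on the pilot; the error is $O_P(n^{-1/2})$. For each value of $N$, estimate $E(L|W)$ by a least squares spline $\hat g$ of order greater than $d$, with about $(n/\log n)^{1/(2d+1)}$ equally spaced knots. For bounded responses, a design density bounded above and below on an interval, and a regression function that is H\"older of order $d$, this estimator has uniform error $O_P\{(\log n/n)^{d/(2d+1)}\}$ (Chen and Christensen 2015). Both errors are $o_P(\epsilon)$.

Obtain $\hat\delta$ by inserting $\hat\theta$ and $\hat g$ in the formula for $\dl$. Let $\hat\gamma$ correspond to $(\hat\theta,\hat\delta)$, and put $\hat e_i=\hat\delta+\hat\theta_2X_i-\hat g(W_i)$. These operations are Lipschitz in the uniform norm, so the resulting errors are also $o_P(\epsilon)$.

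Divide each support into $\lceil n^{1/3}\rceil$ equal bins. Let $\hat P_i$ be the empirical law of the pilot $T_j$ with $N_j=N_i$ and with $X_j$ in the same bin as $X_i$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality within each bin, take a union bound, and use H\"older continuity for the bias. This shows that $\max_id_K(\hat P_i,P_i)$ is bounded in probability by a negative power of $p$.

Lastly, $p\epsilon^2P(0<e\le2\epsilon)=O(p\epsilon^{2+\kappa})$. Up to logarithms this is $p^{(1-d\kappa)/(2d+1)}$, which is $o(\rho^2)$ because $d\kappa>1$. Q.E.D.

\end{document}
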